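# Linear Convergence of Deterministic Gradient-Type Methods Characterizes Super-Reflexive Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the real Banach spaces $Y$ to which Polyak's theorem on the gradient method extends. Consider equations $F(x)=0$ with values in $Y$, a surjective derivative, a center-Lipschitz condition and Kantorovich number below $1/2$. A deterministic method that uses only $F$ and products with $F'$ and its adjoint can solve them, for every domain space and at a linear rate determined by the constants, if and only if $Y$ is super-reflexive. For Banach lattices the characterization also holds for invertible linear equations within a single space. In the maximum norm of $\mathbb R^n$, such equations with condition number $\kappa$ have deterministic complexity $\Theta(\kappa\ln n\ln(1/\varepsilon))$, for large $\kappa$, small $\varepsilon$ and $n\ge(\kappa\ln(1/\varepsilon))^4$.

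*Mathematics Subject Classification:* 65J15, 65J10, 65Y20, 46B07.

*Keywords:* Gradient methods, semilocal convergence, center-Lipschitz condition, super-reflexive space, matrix-vector complexity.

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces and let $F:D\subseteq X\to Y$ be Fréchet-differentiable. We wish to compute a solution $x^*$ of

$$F(x)=0. \tag{1.1}$$

Polyak [17] analyzed the iteration

$$x_{n+1}=x_n-A(x_n),\qquad n=0,1,2,\dots, \tag{1.2}$$

in which $A(x)$ is an approximate solution of the linearized equation. His general theorem holds in all Banach spaces, but it takes $A$ as given. Newton's method obtains $A$ by solving a linear equation. When $X$ and $Y$ are Hilbert spaces, this can be avoided by the gradient step

$$A(x)=aF'(x)^*F(x). \tag{1.3}$$

A semilocal theorem guarantees a rate of convergence from a few constants that describe $F$ near $x_0$. Put $T=F'(x_0)$. We use Polyak's regularity condition

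$$\|T\|\le M,\qquad \|T^*v\|\ge\xi\|v\|\quad(v\in Y^*), \tag{1.4}$$

where $\xi>0$. Polyak also assumed that $F'$ is Lipschitz continuous. Argyros and George [1] replaced that assumption by the center-Lipschitz condition

$$\|F'(x)-F'(x_0)\|\le L_0\|x-x_0\|\quad(x\in D). \tag{1.5}$$

We write $\kappa=M/\xi$ and $h=L_0\|F(x_0)\|/\xi^2$.

In [1] the general theorem is stated in Banach spaces and the integral equation used as an example is posed in $C[a,b]$, while the gradient method is confined to Hilbert spaces. This leads to our question: *in which Banach spaces does a substitute for (1.3) exist?*

We allow very general substitutes. A *gradient-type method* is any deterministic procedure that knows the spaces and the constants, and learns about $F$ only by evaluating expressions $F(x)$, $F'(x)u$ and $F'(x)^*v$. Each request may depend arbitrarily on all earlier answers. Memory and auxiliary computation are unrestricted.

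For $F(x)=Tx-b$ with $b$ known, an evaluation is a *direct product* $Tu$ or an *adjoint product* $T^*v$. Let $N(X,Y;\kappa,\varepsilon)$ be the least number of products with which some method returns an $x$ satisfying

$$\|Tx-b\|\le\varepsilon\|b\|$$

for every $b\in Y$ and every $T:X\to Y$ with

$$\|T\|\le\kappa,\qquad\|T^*v\|\ge\|v\|\quad(v\in Y^*). \tag{1.6}$$

It is $\infty$ if no number suffices. We write $N^{\rm inv}(X;\kappa,\varepsilon)$ when $Y=X$ and $T$ is also required to be invertible.

Recall that a space is super-reflexive if and only if it has an equivalent uniformly smooth norm [2]. We prove the following.

1. If $Y$ is super-reflexive, a gradient-type method converges linearly for every $X$ whenever $h<1/2$ and $D$ contains a suitable ball. Otherwise, with $X$ an $\ell_1$-space, no bounded number of evaluations guarantees any fixed reduction of the residual, even for linear equations with $\kappa=4$ (Theorem 2.3).
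2. For $X=\ell_1$ and $Y=\ell_2$, the optimal relative residual after $N$ adjoint products is exactly $(1-\kappa^{-2})^{N/2}$. This is the rate of steepest descent (Corollary 2.6).
3. In $\ell_\infty^n$ and $\ell_1^n$ we have $N^{\rm inv}=\Theta(\kappa\ln n\ln(1/\varepsilon))$, provided $\kappa$ is large, $\varepsilon$ is small and $n\ge(\kappa\ln(1/\varepsilon))^4$ (Theorem 3.1). For Banach lattices, the characterization therefore persists for invertible linear equations with $X=Y$ (Corollary 3.3).

In Euclidean spaces of large dimension the optimal number of products is $\Theta(\kappa\ln(1/\varepsilon))$. This is due to Nemirovsky [15], and to [3], [19] for randomized methods. Iterations for uniformly smooth or uniformly convex spaces are studied in [4], [18]. Sherman [20] and Jambulapati and Tian [8] treat the maximum norm. The algorithm of [8] gives the upper bound in item 3, but it also multiplies by the entrywise absolute value of the matrix.

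Lower bounds reflecting the geometry of a norm are known for online learning [21] and for general smooth convex functions [7]. There the answers need not come from a single linear operator. For matrix games over a simplex, [12], [13] determine the dependence on the accuracy up to logarithmic factors. To our knowledge, the necessity of super-reflexivity, the exact optimality in item 2 and the sharp order in item 3 are new. We use the classical resisting-oracle principle, as in [15], and our lower bounds do not cover randomized methods.

Section 2 contains the semilocal convergence theorem and its converse. Section 3 treats the case $X=Y$, and Section 4 gives examples.

## 2. Semilocal Convergence

We denote by $\overline U(x,r)$ the closed ball with center $x$ and radius $r$, and by $B_Y$ the closed unit ball of $Y$. We use two classical facts.

**Pisier's theorem** [16]. If $Y$ is super-reflexive, there are $p\in(1,2]$, $S\ge1$ and an equivalent norm $|\cdot|\ge\|\cdot\|$ such that $|y+w|^p+|y-w|^p\le2|y|^p+S^p\|w\|^p$ for all $y,w$.

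Consequently, if $j(y)\in Y^*$ is a subgradient of $|\cdot|^p$ at $y$, then

$$|y+w|^p\le|y|^p+\langle j(y),w\rangle+S^p\|w\|^p. \tag{2.1}$$

**James's theorem** [9] (see also [2, Part 4]). If $Y$ is not super-reflexive, then for every $\theta\in(0,1)$ and every $m$ there are $y_1,\dots,y_m\in B_Y$ and $z_1,\dots,z_m\in B_{Y^*}$ such that

$$z_i(y_k)=\theta\ \text{ for }k\le i,\qquad z_i(y_k)=0\ \text{ for }k>i. \tag{2.2}$$

We begin with the method. Suppose (2.1) holds. Fix $\gamma\in(0,1)$ and put $q=p/(p-1)$ and $m=\lceil(4S\kappa/\gamma)^q\rceil$. If $F(x)=0$, set $A(x)=0$. Otherwise let $b=F(x)$ and $s_0=0$. For $k=1,\dots,m$ choose $u_k\in X$ such that

$$\|u_k\|\le\frac{\|b\|}{\xi},\qquad \langle T^*j(s_{k-1}),u_k\rangle\ge\langle j(s_{k-1}),b\rangle-(2S\kappa\|b\|)^p,$$

and set $s_k=s_{k-1}+b-Tu_k$. Such a $u_k$ exists by (1.4). Finally put

$$A(x)=\frac1m\sum_{k=1}^m u_k. \tag{2.3}$$

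This takes $2m+1$ evaluations.

**Theorem 2.1.** *Let $X$ be any Banach space. Suppose that*

(i) *$Y$ is super-reflexive;*

(ii) *conditions (1.4) and (1.5) hold;*

(iii) *$\Delta:=(1-\gamma)^2-2h>0$;*

(iv) *$\overline U(x_0,r)\subseteq D$, where $r=\dfrac{2\|F(x_0)\|}{\xi(1-\gamma+\sqrt\Delta)}$.*

*Then the sequence given by (1.2) and (2.3) stays in $\overline U(x_0,r)$ and converges to a solution $x^*$ of (1.1). With $\delta=1-\sqrt\Delta$,*

$$\|F(x_n)\|\le\delta^n\|F(x_0)\|,\qquad\|x_n-x^*\|\le\frac{\delta^n\|F(x_0)\|}{\xi(1-\delta)}. \tag{2.4}$$

*Proof.* We have $\|b-Tu_k\|\le2\kappa\|b\|$, so (2.1) gives $|s_k|^p\le|s_{k-1}|^p+2(2S\kappa\|b\|)^p$. Since $s_m=m(b-TA(x))$, it follows that

$$\|F(x)-TA(x)\|\le4S\kappa m^{-1/q}\|F(x)\|\le\gamma\|F(x)\|,\qquad\|A(x)\|\le\frac{\|F(x)\|}{\xi}. \tag{2.5}$$

Put $f_n=\|F(x_n)\|$, $t_0=0$, $t_{n+1}=t_n+f_n/\xi$ and

$$\varphi(t)=f_0-(1-\gamma)\xi t+\tfrac12L_0t^2.$$

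Then $\varphi(r)=0$ and $\gamma+L_0r/\xi=\delta$. We show by induction that $\|x_n-x_0\|\le t_n\le r$ and $f_n\le\varphi(t_n)$. This is clear for $n=0$.

The function $t+\varphi(t)/\xi$ increases on $[0,\infty)$ and fixes $r$. Hence $\|x_{n+1}-x_0\|\le t_{n+1}\le r$. By (1.5), (2.5) and the mean value inequality,

$$f_{n+1}\le\gamma f_n+\tfrac12L_0(t_{n+1}^2-t_n^2)=f_n+\varphi(t_{n+1})-\varphi(t_n)\le\varphi(t_{n+1}).$$

This completes the induction. The first inequality also gives $f_{n+1}\le\delta f_n$. Since $\|x_{n+1}-x_n\|\le f_n/\xi$, the sequence converges and (2.4) holds. Continuity gives $F(x^*)=0$. □

**Remark 2.2.** Condition (iii) can be met whenever $h<1/2$. The constant cannot be increased, since $h-x+x^2/2$ has no real zero for $h>1/2$. For comparison, step (1.3) supplies the constants $\gamma\ge1-a\xi^2$ and $\lambda=aM$ in [1, Theorem 2.1]. Condition (v) there then requires $h\le1/(8\kappa^2)$.

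The ingredients of Theorem 2.1 are known. The inner iteration is incremental convex approximation as in [4], and the outer one follows Graves [6] and Kantorovich [11]. Our main result is that hypothesis (i) cannot be weakened, whatever gradient-type method is used.

**Theorem 2.3.** *Let $Y$ be a nonzero Banach space, and let $\Gamma$ be an infinite set whose cardinality is at least the density character of $Y$. The following are equivalent.*

(a) *$Y$ is super-reflexive.*

(b) *There is $q<\infty$, and for each $h_0\in[0,1/2)$ a constant $C$, with the following property. For every Banach space $X$ and every $\varepsilon\in(0,1/2]$, some gradient-type method finds $x$ with $\|F(x)\|\le\varepsilon\|F(x_0)\|$ in at most $C\kappa^q\ln(1/\varepsilon)$ evaluations, whenever (1.4) and (1.5) hold, $h\le h_0$ and $\overline U(x_0,2\|F(x_0)\|/\xi)\subseteq D$.*

(c) *$N(\ell_1(\Gamma),Y;\kappa,\varepsilon)<\infty$ for some $\kappa>3$ and some $\varepsilon\in(0,1)$.*

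For separable $Y$ one can take $\ell_1(\Gamma)=\ell_1$. The proof needs two lemmas. A subspace $Z\subseteq Y$ is called *$c$-norming* for a subspace $E\subseteq Y^*$ if $\|v|_Z\|\ge c\|v\|$ for all $v\in E$. The first lemma reduces lower bounds to the construction of norming subspaces that stay away from $b$.

**Lemma 2.4.** *Let $b\in Y$, $0<c\le1$ and $\kappa>1/c$. Suppose a rule assigns to each sequence $v_1,\dots,v_k\in Y^*$, $0\le k\le N$, a closed subspace $Y_k$ of $Y$. Assume that along every sequence*

(i) *$Y_0\subseteq Y_1\subseteq\dots\subseteq Y_N$;*

(ii) *$Y_k$ is $c$-norming for $\operatorname{span}\{v_1,\dots,v_k\}$;*

(iii) *$\operatorname{dist}(b,Y_k)\ge\varepsilon\|b\|$.*

*Consider any method that uses at most $N$ adjoint products and a bounded number of direct products. Then there is $T:\ell_1(\Gamma)\to Y$ satisfying (1.6) on which the output $x$ has $\|Tx-b\|\ge\varepsilon\|b\|$.*

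*Proof.* Identify $X=\ell_1(\Gamma)$ with $\ell_1(\Gamma\times\mathbb N)$, with unit vectors $e_{g,i}$, $i\ge1$. Let $(y_g)_{g\in\Gamma}$ be dense in $B_Y$. Let $Q_n$ be the coordinate projection onto the indices with $i>n$.

Regard the output as a last direct request. After padding with zero requests, we may assume that there are exactly $R$ requests. Choose $\alpha,\beta,\eta$ with

$$\alpha>1,\qquad\alpha/c<\beta<\kappa,\qquad0<2\beta R\eta\le\min\{\alpha-1,\kappa-\beta\}.$$

Start with $A_0=0$, $\Pi_0=0$ and $n_0=0$.

When request $k$ arrives, let $E_k$ be the span of the adjoint requests among the first $k$. Let $Z_k$ be the subspace that the rule assigns to those adjoint requests. By (ii) and separation, the image of $B_{Z_k}$ in the finite-dimensional space $E_k^*$ contains the open ball of radius $c$. So there are $y_{g,k}\in Z_k$ with

$$\|y_{g,k}\|\le\beta,\qquad v(y_{g,k})=\alpha v(y_g)\quad(v\in E_k). \tag{2.6}$$

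Define $A_k:X\to Y$ by $A_ke_{g,i}=y_{g,k}$. Answer the request using the operator

$$T_k=\sum_{l=1}^k(A_l-A_{l-1})Q_{n_{l-1}}(I-\Pi_{l-1}). \tag{2.7}$$

Then let $\Pi_k$ be a bounded projection onto the span of the direct requests made so far. It has finite rank, and $Q_n\to0$ pointwise. Hence we can choose $n_k>n_{k-1}$ with $\|Q_{n_k}\Pi_k\|\le\eta$.

At the end put $A_{R+1}e_{g,i}=\alpha y_g$, and let $T=T_{R+1}$ be given by (2.7).

*The answers agree with $T$.* Let $l>k$. If request $k$ is direct, it is annihilated by $I-\Pi_{l-1}$. If it is an adjoint request $v$, then $A_l^*v=A_{l-1}^*v$ by (2.6). In either case term $l$ of (2.7) does not change answer $k$.

In particular, the output satisfies $Tx=T_Rx\in Z_R$, by (i). Condition (iii) now gives the bound on the residual.

*The operator satisfies (1.6).* Let $T^0$ be obtained from $T$ by replacing every $\Pi_l$ by $0$. The sum telescopes:

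$$T^0e_{g,i}=y_{g,k}\quad(n_{k-1}<i\le n_k),\qquad T^0e_{g,i}=\alpha y_g\quad(i>n_R).$$

Therefore $\|T^0\|\le\beta$ and $\|(T^0)^*v\|\ge\alpha\|v\|$. Since $\|T-T^0\|\le2\beta R\eta$, condition (1.6) follows. □

Given a system (2.2) and a set $I$ of indices, write $Y(I)=\bigcap_{i\in I}\ker z_i$.

**Lemma 2.5.** *Fix $\theta\in(0,1)$, $0<c<\theta/(\theta+2)$ and $N$. For each $l\ge1$ there is an integer $\mu(l)$ with the following property. Given a system (2.2), a set $I$ of at least $\mu(l)$ indices, and a subspace $E\subseteq Y^*$ with $\dim E\le N$, there is $I'\subseteq I$ with $|I'|=l$ such that $Y(I')$ is $c$-norming for $E$.*

*Proof.* We may assume $E\ne\{0\}$. Choose $\eta\in(0,1)$ so small that

$$\frac{1-\eta-\eta/\theta}{1+(2+2\eta)/\theta}-\eta\ge c. \tag{2.8}$$

Take an $\eta$-net $v_1,\dots,v_P$ of the unit sphere of $E$ with $P\le(3/\eta)^N$. Choose $g_a\in B_Y$ with $v_a(g_a)\ge1-\eta$. Attach to each $i\in I$ the point

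$$\big(z_i(g_a),\,v_a(y_i)\big)_{a\le P}\in[-1,1]^{2P}.$$

If $|I|$ is large enough in terms of $l,N,\eta$, the pigeonhole principle gives indices $i_1<\dots<i_{l+1}$ whose points differ by at most $\eta/l$ in each coordinate.

Put $I'=\{i_1,\dots,i_l\}$ and $d_s=(y_{i_s}-y_{i_{s+1}})/\theta$. By (2.2), $z_{i_t}(d_s)$ equals $1$ for $s=t$ and $0$ otherwise. Hence

$$g_a'=g_a-\sum_{s=1}^lz_{i_s}(g_a)\,d_s\in Y(I').$$

The coefficients in this sum are within $\eta/l$ of the first one, and $\|\sum_sd_s\|\le2/\theta$. Also $\|d_s\|\le2/\theta$ and $|v_a(d_s)|\le\eta/(l\theta)$. Thus

$$\|g_a'\|\le1+\frac{2+2\eta}{\theta},\qquad v_a(g_a')\ge1-\eta-\frac\eta\theta.$$

Every unit vector of $E$ is within $\eta$ of some $v_a$, so (2.8) proves the claim. □

*Proof of Theorem 2.3.* (a)⇒(b). Apply Theorem 2.1 with $\gamma=(1-2h_0)/4$. Then $\Delta\ge2\gamma$, so $r\le2\|F(x_0)\|/\xi$ and $\delta\le1-\sqrt{2\gamma}$. Each step takes $O(\kappa^q)$ evaluations.

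(b)⇒(c). Take $F(x)=Tx-b$ and $x_0=0$.

(c)⇒(a). Suppose $Y$ is not super-reflexive, and fix $\kappa>3$, $\varepsilon<1$ and $N$. Choose $\theta\in(\varepsilon,1)$ and $c$ with $1/\kappa<c<\theta/(\theta+2)$. Define $l_N=1$ and $l_{k-1}=\mu(l_k)$. Take a system (2.2) of length $l_0$, and put $b=y_1$ and $I_0=\{1,\dots,l_0\}$.

When $v_k$ is presented, Lemma 2.5 gives $I_k\subseteq I_{k-1}$ of size $l_k$ such that $Y(I_k)$ is $c$-norming for $\operatorname{span}\{v_1,\dots,v_k\}$. The spaces $Y_k=Y(I_k)$ increase. For $i\in I_k$, the functional $z_i$ vanishes on $Y_k$ and $z_i(b)=\theta$. Hence $\operatorname{dist}(b,Y_k)\ge\theta\|b\|$.

By Lemma 2.4, every method with $N$ products leaves a relative residual of at least $\theta>\varepsilon$ on some operator satisfying (1.6). Since $N$ is arbitrary, (c) fails. □

Lemma 2.4 also gives sharp rates for the classical super-reflexive spaces.

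**Corollary 2.6.** *Let $X=\ell_1$, $Y=\ell_2$ and $\kappa>1$. Consider all methods with $N$ adjoint products and any bounded number of direct products. The infimum of their worst relative residuals on the class (1.6) is*

$$(1-\kappa^{-2})^{N/2}.$$

*Proof.* For the upper bound, let $s=b-Tx$ be the current residual. One adjoint product gives a unit vector $u$ with $\langle s,Tu\rangle\ge(1-\eta)\|s\|$, where $\eta>0$ is arbitrarily small. An exact line search along $u$ multiplies $\|s\|^2$ by at most $1-(1-\eta)^2\kappa^{-2}$.

For the lower bound, let $1/\kappa<c<1$, $\|b\|=1$, $z_0=b$ and $Y_0=\{0\}$. Given $E_k=\operatorname{span}\{v_1,\dots,v_k\}$, take a unit vector $u_k$ orthogonal to $Y_{k-1}$, $E_k$, $b$ and $z_{k-1}$. Put

$$z_k=\sqrt{1-c^2}\,z_{k-1}+cu_k,\qquad Y_k=Y_{k-1}+\{v-\langle v,z_k\rangle z_k:\ v\in E_k\}.$$

Then $Y_k$ is finite-dimensional and $z_k$ is a unit vector orthogonal to it. For $v\in E_k$ we have $|\langle v,z_k\rangle|\le\sqrt{1-c^2}\,\|v\|$, so $Y_k$ is $c$-norming for $E_k$. Finally,

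$$\operatorname{dist}(b,Y_k)\ge\langle b,z_k\rangle=(1-c^2)^{k/2}.$$

Apply Lemma 2.4 and let $c\downarrow1/\kappa$. □

**Corollary 2.7.** *Let $1<s<\infty$ and $q=\max\{2,s/(s-1)\}$. For $\kappa\ge12$ and $0<\varepsilon\le1/2$,*

$$(\kappa/6)^q\ln(1/\varepsilon)\le N(\ell_1,L_s[0,1];\kappa,\varepsilon)\le C_s\kappa^q\ln(1/\varepsilon).$$

*Proof.* The space $Y=L_s$ satisfies (2.1) with $p=\min\{s,2\}$, which gives the upper bound.

Its dual contains $\ell_q$ isometrically. Let $z_0$ be the first unit vector of this copy, and choose a unit vector $b$ with $z_0(b)=1$. Put $Y_0=\{0\}$ and $\tau=6/\kappa$.

Given $E_k$ as above, choose a finite-dimensional $H\subset Y$ that is $\frac12$-norming for $E_k+\mathbb Rz_{k-1}$. Choose a finitely supported unit vector $u_k\in\ell_q$, with support disjoint from that of $z_{k-1}$, which vanishes on $H+Y_{k-1}+\mathbb Rb$. Then

$$z_k=(1-\tau^q)^{1/q}z_{k-1}+\tau u_k$$

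is a unit vector vanishing on $Y_{k-1}$.

For $v\in E_k$ write $z_k-v=w+\tau u_k$ with $w\in E_k+\mathbb Rz_{k-1}$. Restriction to $H$ gives $\|w\|\le2\|z_k-v\|$, so $\|z_k-v\|\ge\tau/3$. It follows that $\|v\|\le(1+3/\tau)\|v-\lambda z_k\|$ for every real $\lambda$. Thus $\ker z_k$ is $\tau/4$-norming for $E_k$, and it has a finite-dimensional subspace that is $\tau/5$-norming. Add this subspace to $Y_{k-1}$ to obtain $Y_k$.

Now $\operatorname{dist}(b,Y_k)\ge z_k(b)=(1-\tau^q)^{k/q}\ge e^{-k\tau^q}$. Since $\tau/5>1/\kappa$, Lemma 2.4 applies. □

**Remark 2.8.** When both spaces are Hilbert spaces, conjugate gradients reduce the factor $\kappa^2$ to $\kappa$. Corollary 2.6 shows that with only $Y$ a Hilbert space, steepest descent cannot in general be improved at all. This is consistent with the faster algorithms for matrix games in [12], whose bounds contain logarithms of the dimension.

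## 3. Equations in a Single Space

The operators of Lemma 2.4 are not injective. We now consider invertible operators with $X=Y$, starting with the two basic finite-dimensional cases.

**Theorem 3.1.** *There are absolute constants $c,C>0$ with the following property. Let $X=\ell_\infty^n$ or $X=\ell_1^n$, and suppose $\kappa\ge10^4$, $0<\varepsilon\le10^{-4}$ and $n\ge(\kappa\ln(1/\varepsilon))^4$. Then*

$$c\,\kappa\ln n\,\ln(1/\varepsilon)\le N^{\rm inv}(X;\kappa,\varepsilon)\le C\kappa\ln n\,\ln(1/\varepsilon).$$

*Proof of the lower bound.* We construct a well-conditioned operator that is block tridiagonal in a basis of differences, and whose inverse decays slowly in that basis. We then place the basis in $\mathbb R^n$, one level for each request.

Put

$$d=\lfloor\kappa/1116\rfloor,\qquad\rho=1-1/d,\qquad\nu=\lfloor\tfrac12\ln(1/\varepsilon)\rfloor,$$

$$K=\nu d,\qquad J=\lfloor\tfrac14\log_2n\rfloor,\qquad L=KJ,\qquad m=6L2^J.$$

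We have $K^2\le\sqrt n/12$ and $J^22^J\le2\cdot4^J\le2\sqrt n$. Therefore

$$Lm\le n,\qquad\rho^K\ge4^{-\nu}\ge\varepsilon^{\ln2}>10\varepsilon. \tag{3.1}$$

We show that at least $(K-d)J$ products are needed, which proves the bound.

*Step 1: the model operators.* Divide $\{1,\dots,L\}$ into $K$ consecutive windows of length $J$. Let $\sigma(t)$ be the first element of the window containing $t$. Let $Z$ be the $\ell_1$-space with unit vectors $e_{k,t}$, where $\sigma(t)\le k\le t\le L$. A second basis of $Z$ is

$$f_{k,k}=e_{k,k},\qquad f_{k,t}=e_{k,t}-e_{k,t-1}\quad(t>k).$$

We say that $f_{k,t}$ has *level* $t$. Write $a_t=e_{\sigma(t),t}$ and $c_t=e_{t,t}=f_{t,t}$, with $c_0=c_{L+1}=0$.

Define two operators $B_1,B_\infty$ on $Z$. Both send $e_{k,t}$ to $e_{k-1,t}$ when $k>\sigma(t)$. This is a bijection from the unit vectors other than the $a_t$ onto the unit vectors other than the $c_t$. On the remaining vectors put

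$$B_1a_t=c_{\sigma(t)}-\rho c_{t+1},\qquad B_\infty a_t=c_t-\rho c_{\sigma(t)-1}.$$

Either operator $B$ changes levels by at most one. For $k>\sigma(t)$ this follows from

$$Bf_{k,t}=f_{k-1,t}\quad(t>k),\qquad Bf_{k,k}=f_{k-1,k}+f_{k-1,k-1}.$$

For $k=\sigma(t)<t$ we have $B_1f_{k,t}=\rho(c_t-c_{t+1})$ and $B_\infty f_{k,t}=c_t-c_{t-1}$. For $k=\sigma(t)=t$ it follows from the definition.

Moreover,

$$\|B\|\le2,\qquad\|B^{-1}\|\le3d. \tag{3.2}$$

For $B_\infty$ the second bound follows from a Neumann series. For $B_1$ it follows from the identities

$$c_{(i-1)J+1}=B_1\sum_{l=i}^K\rho^{\,l-i}a_{lJ},\qquad c_{t+1}=\rho^{-1}\big(c_{\sigma(t)}-B_1a_t\big).$$

They give every $c_t$ a preimage of norm at most $2(d+1)\le3d$.

*Step 2: placing the basis in $\mathbb R^n$.* Reserve $L$ disjoint blocks of $m$ coordinates, one for each $k$. In block $k$ we construct vectors $r_1,r_2,\dots$, where $r_j$ corresponds to the pair $(k,t)$ with $t=k+j-1$. There are at most $J$ of them.

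Let $\Omega_0$ be the block. Given $\Omega_{j-1}$ and at most $L-1$ prescribed vectors of $\mathbb R^n$, consider all vectors that

- are supported in $\Omega_{j-1}$ and have entries in $[-1,1]$;
- have sum zero and are orthogonal to the prescribed vectors.

Let $r_j$ be an extreme point of this nonempty polytope, and let $\Omega_j$ be the set where $r_j=1$.

At most $L$ entries of $r_j$ in $\Omega_{j-1}$ differ from $\pm1$. Since the sum is zero,

$$\tfrac12|\Omega_{j-1}|-L\le|\Omega_j|\le\tfrac12|\Omega_{j-1}|.$$

Hence $2^{-j}m-2L\le|\Omega_j|\le2^{-j}m$, and

$$\lambda_j:=2^{j-1}\|r_j\|_2^2/m\in[1-2^{j-J-2},1].$$

In particular $\lambda_j\ge3/4$ and $\sum_j(\lambda_j^{-1}-1)\le2/3$.

The $r_j$ are mutually orthogonal, because the earlier ones equal $1$ on the support of a later one. So the vectors

$$u_{k,t}=2^{j-1}r_j/m,\qquad w_{k,t}=r_j/\lambda_j$$

form a biorthogonal system. Define $V:Z\to\ell_1^n$ and $W:\ell_1^n\to Z$ by

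$$Vf_{k,t}=u_{k,t},\qquad Wx=\sum_{k,t}\langle w_{k,t},x\rangle f_{k,t}.$$

Then

$$WV=I,\qquad\|V\|\le2,\qquad\|W\|\le5. \tag{3.3}$$

To bound $V$, note that on block $k$ we have $\frac1m+Ve_{k,t}=\frac1m\prod_{i\le j}(1+r_i)$, which is a probability vector. To bound $W$, note that the $e_{k,t}$-coordinate of $Wx$ is $\langle w_{k,t}-w_{k,t+1},x\rangle$, where $w_{k,t+1}=0$ past the end of the window. At a fixed coordinate of the block, the sequence $(r_j)$, followed by a zero, has the form $1,\dots,1,\zeta,0,\dots,0$ with $|\zeta|\le1$. Its total variation is at most $3$, and division by the $\lambda_j$ adds at most $4/3$.

Now put $G=I+V(B-I)W$. By (3.2) and (3.3),

$$G^{-1}=I+V(B^{-1}-I)W,\qquad WG=BW,\qquad GV=VB,$$

and on $\ell_1^n$ we have $\|G\|\le31$ and $\|G^{-1}\|\le36d$.

For $X=\ell_1^n$ take $B=B_1$ and $T=G$. For $X=\ell_\infty^n$ take $B=B_\infty$ and $T=G^\top$. In both cases $36dT$ satisfies (1.6). Multiplication by this known constant does not affect the number of products needed.

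*Step 3: answering the requests.* Construct the vectors of levels $t\le dJ$ in advance, with no prescribed vectors. The right-hand side $b$ will depend only on these.

Suppose a method uses fewer than $(K-d)J$ products. After padding, regard its output $x$ as request number $(K-d)J$. When request $i$ arrives, construct all vectors of level $dJ+i$, prescribing the first $i$ request vectors.

Request $i$ is then orthogonal to every $u_{k,t}$ and $w_{k,t}$ with $t\ge dJ+i$, including those constructed later. Since $B$ changes levels by at most one, the products of this request with $G$ and $G^\top$ involve only levels $t\le dJ+i$. They are therefore already determined, and all answers agree with the final operator. The output $x$ is orthogonal to all vectors of level $L$.

*Step 4: the residual in $\ell_1^n$.* Take $b=Vc_1$, so that $\|b\|_1\le2$. Define $y\in Z^*$ by

$$y(c_1)=1,\qquad y(c_{t+1})=y(c_{\sigma(t)})/\rho\quad(t<L),$$

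and by $y=0$ on the other unit vectors. Then $\|y\|\le\rho^{-K}$, and $y(B_1e)=0$ for every unit vector $e\ne a_L$.

The $a_L$-coordinate of $Wx$ is $\langle w_{\sigma(L),L},x\rangle=0$. Hence

$$y\big(W(b-Tx)\big)=y(c_1-B_1Wx)=1,$$

and so $\|b-Tx\|_1\ge\rho^K/5$.

*Step 5: the residual in $\ell_\infty^n$.* Take $b=\sum_{i=1}^dw_{s_i,s_i}$, where $s_i=(i-1)J+1$. The terms have disjoint supports, so $\|b\|_\infty\le4/3$.

Put $y=\sum_{i=1}^K\rho^{K-i}a_{iJ}$. Then $B_\infty y=c_L$ and $\|Vy\|_1\le2d$. Also

$$\langle Vy,Tx\rangle=\langle Vc_L,x\rangle=0,\qquad\langle Vy,b\rangle=\sum_{i=1}^d\rho^{K-i}\ge d\rho^K.$$

Thus $\|b-Tx\|_\infty\ge\rho^K/2$.

In both spaces the relative residual is at least $\rho^K/10$, which exceeds $\varepsilon$ by (3.1). □

*Proof of the upper bound.* We combine the optimistic exponential weights of Steinhardt and Liang [22] with coordinatewise step sizes of the kind used by Ene, Nguyen and Vladu [5].

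Let $A$ be an $n\times n$ matrix with $\|A\|_{\infty\to\infty}\le1$, let $f,g\in\mathbb R^n$, and put

$$\mathcal L(x,y)=\langle y,Ax-f\rangle-\langle g,x\rangle.$$

We first show that, for any $m\ge1$, $2m$ products give $\bar x,\bar y$ such that

$$\mathcal L(\bar x,v)-\mathcal L(u,\bar y)\le\frac{7(1+\ln n)}m\qquad(\|u\|_\infty\le1,\ \|v\|_1\le1). \tag{3.4}$$

Let $z$ range over the $2n$ signed coordinate vectors. Start with $x_0=0$, $w_0=-f$, $\pi_0(z)=1$ and $\omega_{1,j}=1/n$. For $t=1,\dots,m$ do the following.

1. Set $p_t(z)=\pi_{t-1}(z)\exp(\frac14\langle z,w_{t-1}\rangle)/Z_t'$, where $Z_t'$ makes $p_t$ a probability. Put $y_t=\sum_zp_t(z)z$ and $g_t=A^\top y_t-g$.
2. Let $x_{t,j}$ be the point of $[-1,1]$ nearest to $x_{t-1,j}-g_{t,j}/\omega_{t,j}$. Put $d_t=x_t-x_{t-1}$ and $\omega_{t+1,j}=\omega_{t,j}(1+d_{t,j}^2/8)$.
3. Put $w_t=Ax_t-f$ and $\pi_t(z)=\pi_{t-1}(z)\exp\big(\frac14\langle z,w_t\rangle-\frac1{16}\langle z,w_t-w_{t-1}\rangle^2\big)$.

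Let $\Theta=\max_j\sum_td_{t,j}^2$ and $Z_t=\sum_z\pi_t(z)$. We have $w_t-w_{t-1}=Ad_t$ and $\|Ad_t\|_\infty\le2$. The inequality $e^{s-s^2}\le1+s$ for $|s|\le1/2$ and Jensen's inequality give, respectively,

$$Z_t\le Z_t'\exp\big(\tfrac14\langle y_t,Ad_t\rangle\big),\qquad Z_{t-1}\ge Z_t'\exp\big(-\tfrac14\langle y_t,w_{t-1}\rangle\big).$$

Hence $\pi_m(z)\le Z_m\le2n\exp(\frac14\sum_t\langle y_t,w_t\rangle)$. The triangle inequality in $\ell_2^m$ gives $\sum_t\langle z,Ad_t\rangle^2\le\Theta$. Taking logarithms and then convex combinations of the $z$, we obtain

$$\sum_t\langle v-y_t,w_t\rangle\le4\ln(2n)+\Theta/4. \tag{3.5}$$

In each coordinate, with the index $j$ omitted, the projection step gives

$$g_t(x_t-u)\le\tfrac12\omega_t\big[(x_{t-1}-u)^2-(x_t-u)^2-d_t^2\big].$$

The weights are nondecreasing and $\omega_td_t^2=8(\omega_{t+1}-\omega_t)$. So the sum over $t$ is at most

$$2\omega_m-4(\omega_{m+1}-\omega_1)\le4/n-2\omega_{m+1}.$$

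Since $\ln(1+s)\ge2s/3$ on $[0,1/2]$, summing over the coordinates gives

$$\sum_t\langle g_t,x_t-u\rangle\le4-\frac2ne^{\Theta/12}. \tag{3.6}$$

Put $s=\Theta/12-\ln n$. The right sides of (3.5) and (3.6) add up to

$$7\ln n+4\ln2+4+3s-2e^s\le7(1+\ln n).$$

The left sides add up to $\sum_t[\mathcal L(x_t,v)-\mathcal L(u,y_t)]$. This proves (3.4) for the averages $\bar x,\bar y$ of the iterates.

Now let $T$ be invertible and satisfy (1.6), and let $\|b\|=1$. In $\ell_\infty^n$ take $A=T/\kappa$, $f=b/\kappa$, $g=0$ and $u=T^{-1}b$, and return $\bar x$. In $\ell_1^n$ take $A=T^\top/\kappa$, $f=0$, $g=b/\kappa$ and $v=T^{-1}b$, and return $\bar y$.

In both cases (3.4) bounds the residual by $7\kappa(1+\ln n)/m$. So $m=\lceil14\kappa(1+\ln n)\rceil$ steps halve it. Repeating the procedure on the residual $\lceil\log_2(1/\varepsilon)\rceil$ times proves the upper bound. □

**Corollary 3.2.** *Suppose $X$ or $X^*$ contains the spaces $\ell_\infty^n$ uniformly. Then $N^{\rm inv}(X;\kappa,\varepsilon)=\infty$ for all sufficiently large $\kappa$ and all $\varepsilon\in(0,1)$.*

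*Proof.* There are a constant $\Lambda$ and, for every $n$, operators $\iota:E_n\to X$ and $\pi:X\to E_n$ such that $\pi\iota=I$ and $\|\iota\|\|\pi\|\le\Lambda$. In the first case $E_n=\ell_\infty^n$, and $\pi$ comes from the Hahn–Banach theorem. In the second case $E_n=\ell_1^n$. The embedding of $\ell_\infty^n$ in $X^*$ is then the adjoint of a surjection $\pi$, and $\iota$ is obtained by lifting the unit vectors.

Let $T$ be invertible on $E_n$ and satisfy (1.6) with constant $10^4$. Put

$$\widehat T=I+\iota(T-I)\pi. \tag{3.7}$$

Both $\widehat T$ and its inverse $I+\iota(T^{-1}-I)\pi$ are bounded independently of $n$. A product with $\widehat T$ or its adjoint costs one product with $T$ or its adjoint. Also $\pi\widehat T=T\pi$.

Suppose $N^{\rm inv}(X;\kappa,\varepsilon)$ were finite for a sufficiently large $\kappa$. By restarting, we could solve $\widehat Tx=\iota b$ to relative residual $10^{-4}/\Lambda$ with a number of products independent of $n$. Then $\|T\pi x-b\|\le10^{-4}\|b\|$, which contradicts Theorem 3.1 for large $n$. □

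**Corollary 3.3.** *A Banach lattice $X$ is super-reflexive if and only if $N^{\rm inv}(X;\kappa,1/2)<\infty$ for every $\kappa\ge1$.*

*Proof.* One direction is Theorem 2.1. For the other, Corollary 3.2 shows that neither $X$ nor $X^*$ contains the $\ell_\infty^n$ uniformly. A Banach lattice with this property has nontrivial convexity and concavity, and is therefore super-reflexive [14, Section 1.f]. □

## 4. Examples

The first example applies Theorem 2.1 where the derivative is neither invertible nor Lipschitz continuous. The other two illustrate the converse.

**Example 4.1.** Let $X=Y=\ell_s$ with $1<s<\infty$, let $x_0=0$, and put

$$F(x)_i=x_i-2x_{i+1}+\int_0^{x_i}t\sin(1/t)\,dt-b_i.$$

The integrand, extended by $0$ at $0$, is uniformly continuous, so $F$ is Fréchet-differentiable. Conditions (1.4) and (1.5) hold with $M=3$ and $\xi=L_0=1$. The derivative is not Lipschitz continuous near $0$, and $F'(0)$ annihilates the sequence $(2^{-i})$.

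Theorem 2.1 gives linear convergence whenever $\|b\|<1/2$. The result of [1] for the gradient method needs $s=2$ and, with the constants of Remark 2.2, $\|b\|\le1/72$.

**Example 4.2.** In $X=Y=C[0,1]$ consider the Fredholm equations

$$u(s)-\int_0^1K(s,t)u(t)\,dt=f(s). \tag{4.1}$$

Choose smooth functions $0\le\phi_i\le1$, $i\le n$, with disjoint supports. Choose smooth probability densities $\psi_i$ supported where $\phi_i=1$. The maps $\iota a=\sum_ia_i\phi_i$ and $\pi u=(\int_0^1u\psi_i)_i$ satisfy the conditions in the proof of Corollary 3.2 with $\Lambda=1$. The operators (3.7) then have the form (4.1) with $C^\infty$ kernels of finite rank.

Fix sufficiently large bounds on the norms of the operator in (4.1) and of its inverse. No gradient-type method halves the residual of all such equations in a bounded number of evaluations. Thus Polyak's theorem on the gradient method has no analogue in $C[0,1]$ with a rate determined by $\kappa$ and $h$ alone.

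**Example 4.3.** The lattice $(\bigoplus_n\ell_\infty^n)_{\ell_2}$ is separable and reflexive, yet Corollary 3.2 applies to it. James's nonreflexive space of type 2 [10] fails (b) and (c) of Theorem 2.3. Hence neither reflexivity nor type 2 can replace hypothesis (i) of Theorem 2.1.
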